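# The Capacity of Randomized Smoothing against Textual Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies a text classifier by destroying part of its input. We determine how much must be destroyed when substitution, reordering, insertion and deletion are certified together. For independent words with arbitrary frequencies of at most 1/2, and for all attack budgets, we give an explicit rate Ψ. A suitable noise certifies almost all of exp(cnΨ) randomly labelled texts of length n. Beyond exp(CnΨ) texts, no noise and no base classifier does appreciably better than a constant prediction. The rate has three regimes: logarithmic for rare words, and power laws with exponents 1/2 and 2/3 for frequent words. In the last two, shuffling blocks is polynomially suboptimal, and noisy local word counts attain the optimal order. For large vocabularies and linear certificates we find the exact optimum, up to a vanishing error.

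## 1. Introduction

Randomized smoothing [2] turns any classifier into one with a robustness certificate. For text, the main design problem is the choice of noise. Text-CRS, by Zhang et al. [1], treats all four word-level operations and selects a distribution for each. Its insertion and deletion certificates shuffle the whole input. Deletion smoothing [5, 6] keeps the word order but discards most of the words. These results show that particular noises suffice. They leave open what the best noise can achieve.

There are three obstacles. First, noise on text may depend on the content and may have any output, so arguments for additive noise do not apply. Second, the operations interact. Moving a word a short way is a reordering, while moving it far is a deletion and an insertion. Third, noise magnitude is not what a user cares about. A limit should constrain the certified accuracy of every base classifier.

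We address these obstacles by studying the *capacity* of smoothing: the logarithm, per word, of the number of random texts whose labels can be certified. Table 1 shows the answer for q equally likely words. The adversary may make r edits, or λ adjacent swaps, or a proportional mixture, and L = λ/r.

**Table 1.** Information retained per word in long texts.

| Defense | q ≥ L | L/r² ≤ q ≤ L | q ≤ L/r² |
|---|---|---|---|
| Full shuffle [1] | 0 | 0 | 0 |
| Shuffled blocks of sampled excerpts | Θ(log(eq/L)/r) | O(q log(L+1)/λ) | O(q log(L+1)/λ) |
| **Best possible smoothing** | **Θ(log(eq/L)/r)** | **Θ(√(q/(rλ)))** | **Θ((q/λ)^{2/3})** |

The contributions are as follows.

- We determine the capacity up to constants independent of the vocabulary, the frequencies and the budgets (Theorem 1). The impossibility half covers every noise and every certificate based on class probabilities.
- We give an impossibility criterion for arbitrary text distributions, with or without independence (Theorem 2).
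- We introduce count smoothing, which attains the optimal order for frequent words.
- For large vocabularies we identify the exact optimum under linear certificates, with a separate budget for synonyms (Theorem 3).

## 2. Preliminaries

### 2.1 Text Classification

A text is a finite sequence over a vocabulary Σ of size q. Unless stated otherwise, the random text X has n independent words, and word a has frequency $f_a>0$. Labels are ±1. Logarithms are natural, TV is total variation distance, and ≲ hides an absolute constant.

### 2.2 Threat Model

Fix $1\le r\le\lambda$ and put $L=\lambda/r$.

- **Substitution, insertion and deletion** of one word each cost $1/r$.
- **Reordering** costs $1/\lambda$ per swap of adjacent words.

Let $d(x,x')$ be the least cost of turning x into x′. The adversary has budget 1. The total displacement used in [1] lies between the number of swaps and twice that number [15]. A swap can be made with two substitutions, so assuming $\lambda\ge r$ loses at most a factor of two.

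### 2.3 Randomized Smoothing for Certified Defense

A *kernel* K assigns a distribution $K_x$ to every text, and Y denotes a sample from $K_X$. The output space is arbitrary. We write sums over outputs; for continuous noise these are integrals against a dominating measure.

A base classifier may be randomized, as in [1, 2]. Its probability of returning a given label is a function u from outputs to [0,1], and we write $K_x(u)=\sum_y u(y)K_x(y)$.

**Definition 1.** Let $1/2<p<1$. The kernel K is *p-certifying* if, for all u, x and x′,
$$K_x(u)\ge p\ \text{ and }\ d(x,x')\le1\quad\Longrightarrow\quad K_{x'}(u)>1/2 .$$
It is *linear* if $\mathrm{TV}(K_x,K_{x'})\le d(x,x')$ for all x and x′.

The first condition holds whenever a sound certificate grants radius 1 at confidence p, however that certificate was derived. The second certifies all perturbations of cost below $(p_A-p_B)/2$, where $p_A$ and $p_B$ are the two largest class probabilities. This is the form of the reordering certificate in [1].

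## 3. The Capacity Framework

**Definition 2.** Fix K. Draw M independent copies of X and give them independent uniform labels. Choose the base classifier that maximizes the fraction of these texts at which the correct label has probability at least p. Let $\mathrm{Acc}(K,M)$ be the expectation of this fraction. Also put
$$I_n=\sup\{I(X;Y):K\text{ linear}\}.$$

The base classifier sees the data and has unlimited size. A constant prediction achieves expected accuracy 1/2.

Our impossibility results come from describing how the text is generated.

**Definition 3.** A *generator* writes $X=F(\omega)$, where ω is a sequence of independent fair bits and, almost surely, finitely many bits determine $F(\omega)$. Let $\omega^{\oplus i}$ be ω with bit i flipped. The *complexity* of the generator is
$$D=\sum_i\min(1,c_i),\qquad c_i=\mathbb E\,d\big(F(\omega),F(\omega^{\oplus i})\big).$$

A bit that the adversary can flip cheaply counts for little. We show that smoothing retains at most order D information, and then construct a generator and a kernel that match.

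## 4. Optimal Randomized Smoothing for Word-Level Operations

### 4.1 Capacity against All Four Operations

Put $\Psi=\sum_a\psi(f_a)$, where
$$\psi(f)=\begin{cases}\dfrac fr\log\dfrac e{fL}, & fL\le1,\\[6pt] \sqrt{f/(r\lambda)}, & 1\le fL\le r^2,\\[4pt] f^{1/3}\lambda^{-2/3}, & fL\ge r^2.\end{cases}$$
For $fL\ge1$, the value $\psi(f)$ is the smaller of the last two expressions.

**Theorem 1.** *There are absolute constants $c,C>0$, and constants $C_{p,\eta}$ depending only on $p\in(1/2,1)$ and $\eta>0$, such that the following hold whenever $\max_a f_a\le1/2$ and $1\le r\le\lambda$.*

*(a) If $n\ge CL$, then $cn\Psi\le I_n\le Cn\Psi$.*

*(b) Some p-certifying kernel has $\mathrm{Acc}(K,M)\to1$ as $n\to\infty$, provided $\log M\le c(p-\tfrac12)n\Psi$.*

*(c) If $n\ge L$ and $\log M\ge C_{p,\eta}(1+n\Psi)$, then every p-certifying kernel has $\mathrm{Acc}(K,M)\le\frac12+\eta$.*

*Proof.* See Appendices A.2 and A.3. ∎

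The proof of (c) uses no substitutions. The theorem is therefore unchanged if substitutions are restricted to synonym lists.

The limit is caused by smoothing itself. For fixed budgets, a ball of radius 2 contains polynomially many texts, and those of length n have comparable probabilities. At any rate below the entropy $H(f)$, almost every sampled text is thus at distance more than 2 from all the others. The nearest-neighbor classifier is robust at those texts. By contrast, $\Psi\lesssim H(f)/r$.

### 4.2 A Limit for Arbitrary Text Distributions

**Theorem 2.** *Let X have any distribution that admits a generator of complexity D. Every linear kernel has $I(X;Y)\le D$. If $\log M\ge C_{p,\eta}(1+D)$, then every p-certifying kernel has $\mathrm{Acc}(K,M)\le\frac12+\eta$.*

*Proof.* See Appendix A.1. ∎

### 4.3 The Exact Optimum for Large Vocabularies

Text-CRS measures synonym substitution by a change in rank. To include this, let $\Sigma=\{1,\dots,q\}$ and add the operation $a\mapsto a\pm1$, at cost $1/r_S$, to the definition of d.

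**Theorem 3.** *Let the words be uniform. Fix $r,\lambda,r_S$ so that $L=\lambda/r$ and $W=r_S/r$ are positive integers. As $q\to\infty$,*
$$\limsup_{n\to\infty}\frac{I_n}{n}=R_q+o(1),\qquad R_q=\frac1r\Big(\log q-\frac{\log L!}{L}-\log W\Big).$$
*For every q and every $0<R<R_q$, some linear kernel allows a text to be identified among $e^{Rn}$ random texts with average error tending to zero.*

*Proof.* See Appendix A.4. ∎

The optimal noise keeps long excerpts that cover a fraction 1/r of the text. It shuffles blocks of L words inside them and adds uniform noise of width W to the ranks. Certifying insertions and deletions therefore requires no global shuffle. When $\lambda=r$, it requires no shuffle at all.

## 5. Smoothing Algorithms

The symbol ⊥ denotes an uninformative output.

**Algorithm 1 (block smoothing, with integer parameters b and W).** With probability $1-1/r$, output ⊥. Otherwise:

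1. Add an independent uniform element of $\{0,\dots,W-1\}$ to the rank of each word.
2. Cut the text at every b-th gap, with a uniformly random offset.
3. Output the ordered list of blocks, each as a multiset.

**Algorithm 2 (count smoothing).** Let $J=2^{14}$. Treat each word a with $f=f_a\ge27/L$ independently, as follows.

1. Set $\ell=\lfloor\min(L,\lambda^{2/3}f^{-1/3})\rfloor$, $\sigma=\ell\sqrt{f\ell}$ and $\rho=\sigma/\lambda\le1$.
2. Declare a *active* with probability ρ, and output this flag. Continue only if a is active.
3. Draw frame starts $s_1=0$ and $s_{k+1}=s_k+4J\ell+G_k$, where the $G_k$ are independent and uniform on $\{0,\dots,\ell-1\}$. Frame k has J windows, starting at $s_k+4j\ell$ for $0\le j<J$.
4. For a window starting at s, compute
$$T=\sum_{u=1}^{4\ell}\min(u,4\ell-u)\,\mathbf 1[x_{s+u}=a].$$
Positions beyond the text contribute zero.
5. For each window in order, output an independent bit with mean $g(T)$. Here $g(T)$ is $\frac12+(T-4f\ell^2)/(16\sigma)$, clipped to [0,1].

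The frame starts are not output. Since $f\ell\ge4$, we have $g(0)=0$, so only finitely many bits are nonzero. The triangular weights limit the effect of a swap, and the random gaps absorb the shift caused by an insertion.

**Algorithm 3 (excerpts, with a kernel K and parameters β and τ).** Break the text at each gap independently with probability β. Treat the empty text as one segment. For each segment in order, independently output ⊥ with probability τ and a sample from K otherwise.

Algorithm 3 turns information retained on average into information retained with high probability.

## 6. Related Work

**Certified defenses for text.** SAFER [3] randomizes synonyms, and randomized ablation [4] masks coordinates. RS-Del [5] and AdaptDel [6] certify edit distance by deleting tokens. Text-CRS [1] supplies the four-operation threat model and the ideas of shuffling groups and perturbing ranks. Delattre et al. [7] certify joint discrete and continuous perturbations. These works analyze chosen kernels. We know of no earlier matching bounds over all kernels for this threat model.

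**Limits of smoothing.** Yang et al. [8] identify optimal noise shapes for norms through Wulff crystals, and prove limits for $\ell_p$ attacks through cotype. Kumar et al. [9] give related dimension bounds. These are the closest predecessors. They concern normed spaces and relate the radius to the size of the noise.

**Techniques.** Our use of noise on a Boolean cube follows lower bounds for hashing and near-neighbor search [10, 11]. The generator uses the dyadic quantile construction of Komlós, Major and Tusnády [12]. Count smoothing is related to Wasserstein smoothing [13], which perturbs local flows of mass. Lemma 4 uses Shannon's random coding argument. Lemma 5 is an auxiliary isoperimetric inequality. Without blanks and ranks it concerns the permutahedron, whose isoperimetry is studied in [14].

## 7. Conclusion

For independent words, the capacity of smoothing against all four operations is of order Ψ. Rare words are best conveyed by excerpts and frequent words by noisy counts.

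Three limitations remain. For dependent words we prove only the upper bound of Theorem 2. Capacity concerns arbitrary labels, so a task with simple labels can succeed well beyond it. Finally, the constants in count smoothing are not optimized, and we report no experiments.

## Appendix A. Proofs

We use four standard facts.

- **Small-set expansion [16].** Let ω be uniform, and let ω′ flip each bit independently with probability $\alpha\le1/2$. A set B of measure b satisfies $b^2\le\Pr(\omega,\omega'\in B)\le b^{1+\alpha}$. This extends to countably many bits by approximation.
- **Contraction [17].** For independent uniform signs $\xi_j$, a 1-Lipschitz function χ and a bounded set V of vectors, $\mathbb E\sup_{v\in V}\sum_j\xi_j\chi(v_j)\le\mathbb E\sup_{v\in V}\sum_j\xi_jv_j$.
- **Variational inequality [17].** For distributions ν, f and real numbers $\theta_a$, we have $\mathrm{KL}(\nu\|f)\ge\sum_a\nu_a\theta_a-\log\sum_af_ae^{\theta_a}$.
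- **Efron–Stein [17].** On a product space, $\mathrm{Var}\,g\le\sum_i\mathbb E\,\mathrm{Var}_i\,g$, where $\mathrm{Var}_i$ is the variance in coordinate i with the others fixed.

### A.1 Proof for Theorem 2

**Linear kernels.** A fair bit that selects between distributions P and Q conveys at most $(\log2)\,\mathrm{TV}(P,Q)$ information, because their common part conveys none. By the chain rule and independence of the bits,
$$I(X;Y)\le\sum_iI(\omega_i;Y\mid\omega_{-i})\le\sum_i\min(1,c_i)=D.$$

Now let K be p-certifying, and let μ be the law of X. Put $D'=1+D$, and fix a small $\zeta>0$ depending only on p and η.

**Step 1: a cheap random attack.** Freeze the bits with $c_i>1$, of which there are at most D. Flip every other bit with probability $\alpha=\zeta/D'$, and let X′ be the resulting text.

If the flips are made one at a time, each intermediate sequence is uniform. The triangle inequality and Fatou's lemma give $\mathbb E\,d(X,X')\le\alpha D\le\zeta$.

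Conditioning on the frozen bits increases the measure of a set by at most $2^D$. Put $\Lambda=D'+(D'/\zeta)\log(1/\zeta)$. Small-set expansion and Jensen's inequality give, for every set A of texts,
$$\Pr(X,X'\in A)\ge\mu(A)^2,\qquad \Pr(X,X'\in A)\le\zeta\mu(A)\ \text{ if }\mu(A)\le e^{-\Lambda}.\tag{1}$$

**Step 2: revealing outputs rarely survive the attack.** Let $\bar K=\mathbb EK_X$, and define
$$S_x=\{y:K_x(y)>e^{2\Lambda}\bar K(y)\},\qquad \delta(x,x')=\sum_{y\in S_x\cup S_{x'}}\min\big(K_x(y),K_{x'}(y)\big).$$
With $A_{y,t}=\{x:K_x(y)>t\}$, each minimum is at most
$$e^{\Lambda}\bar K(y)+\int_{e^\Lambda\bar K(y)}^\infty\mathbf 1[x,x'\in A_{y,t}]\,dt .$$
The first terms sum to at most $2e^{-\Lambda}\le2\zeta$ over $S_x\cup S_{x'}$. In the integral, $\mu(A_{y,t})\le e^{-\Lambda}$ by Markov's inequality. Hence (1) gives
$$\mathbb E\,\delta(X,X')\le2\zeta+\zeta\sum_y\int_0^\infty\mu(A_{y,t})\,dt=3\zeta .$$

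Call a pair *good* if $d\le1$ and $\delta\le\sqrt\zeta$. The pair (X,X′) fails to be good with probability at most $4\sqrt\zeta$.

Write Ω for the complement of $S_x\cup S_{x'}$. Call x′ a *partner* of x if the pair is good and $K_x(\Omega)\ge K_{x'}(\Omega)$. In a good pair, at least one member is a partner of the other. So the set E of texts without a partner contains no good pair, and (1) gives $\mu(E)\le2\zeta^{1/4}$.

**Step 3: a certificate forces a margin.** Let $h(y)\in[-1,1]$ be the mean label returned by a base classifier. For each $x\notin E$, fix a partner x′ and put
$$\Phi_h(x)=\sum_{y\in\Omega}h(y)\big(K_x(y)+K_{x'}(y)\big).$$
Put $\Phi_h=0$ on E.

Suppose $x\notin E$ and $u=(1+h)/2$ has $K_x(u)\ge p$. Then
$$\sum_\Omega hK_x\ge K_x(\Omega)-2(1-p).\tag{2}$$
Let v equal u on Ω and $\mathbf 1[K_x(y)>K_{x'}(y)]$ outside Ω. Goodness gives
$$K_x(v)\ge p-\sqrt\zeta,\qquad K_{x'}(v)\le\sum_\Omega uK_{x'}+\sqrt\zeta.$$
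Set $t=\sqrt\zeta/(1-p)\le1$. The function $v+t(1-v)$ has mean at least $1-(1-t)(1+t)(1-p)\ge p$ under $K_x$. Since K is p-certifying, $K_{x'}(v)\ge\frac12-t$. Therefore $\sum_\Omega uK_{x'}\ge\frac12-2t$, which means
$$\sum_\Omega hK_{x'}\ge1-4t-K_{x'}(\Omega).\tag{3}$$
Adding (2) and (3) gives $\Phi_h(x)\ge2p-1-4t$. For small ζ this is at least $\theta:=p-\frac12$. Symmetrically, confidence p in the label −1 forces $\Phi_h(x)\le-\theta$.

**Step 4: random labels cannot have this margin.** Let the data be $(x_j,\xi_j)$, and let χ clip to $[-\theta,\theta]$. The indicator that $x_j$ receives its label with confidence p is at most
$$\mathbf 1[x_j\in E]+\frac12+\frac{\xi_j\chi(\Phi_h(x_j))}{2\theta}.$$
We can write $\Phi_h(x)=\sum_yh(y)k(x,y)$ with $0\le k(x,y)\le2e^{2\Lambda}\bar K(y)$. Thus
$$\mathbb E\sup_h\sum_j\xi_j\Phi_h(x_j)\le\sum_y\mathbb E\Big|\sum_j\xi_jk(x_j,y)\Big|\le2e^{2\Lambda}\sqrt M .$$
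By contraction,
$$\mathrm{Acc}(K,M)\le\frac12+2\zeta^{1/4}+\frac{e^{2\Lambda}}{\theta\sqrt M}.$$
Take $2\zeta^{1/4}\le\eta/2$. Since $\Lambda=O_{p,\eta}(1+D)$, the theorem follows. ∎

### A.2 Proof of the Upper Bounds in Theorem 1

By Theorem 2, it suffices to prove the following lemma.

**Lemma 1.** *For $n\ge L$, the text X has a generator of complexity $D\lesssim n\Psi$.*

*Proof.* **Dyadic sampling.** We generate independent uniform points in an interval by repeated halving. Each dyadic subinterval I has its own uniform variable U, whose binary digits are bits of the generator. If I receives N points, its left half receives $Q(N,U)$ of them, where $Q(N,\cdot)$ is the quantile function of $\mathrm{Bin}(N,1/2)$.

Stochastic ordering gives $Q(N+1,u)-Q(N,u)\in\{0,1\}$. Thus sending one more point into an interval leaves all its other points in place. If flipping a digit of U changes the split by Δ, then exactly $|\Delta|$ points move, all within I.

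Let $m_1\le\dots\le m_{2^t}$ be the means of $Q(N,\cdot)-N/2$ on the dyadic intervals of length $2^{-t}$. Cauchy–Schwarz gives $|m_k|\le2^{t/2}\sqrt N/2$. For a flip of digit t, monotonicity then gives
$$\mathbb E\big[|\Delta|\mid N\big]=2^{1-t}\sum_k(m_{2k}-m_{2k-1})\le2^{1-t}(m_{2^t}-m_1)\le2^{1-t/2}\sqrt N.\tag{4}$$

**The generator.** There are two stages.

1. Divide [0,1) into word intervals of lengths $f_a$. Sample n points dyadically, and let $N_a$ count those in the interval of a.
2. For each a, sample $N_a$ points of [0,n) dyadically, with fresh bits. Read their labels from left to right.

The result has the law of X, and almost surely finitely many bits determine it.

Write $b(u)=\min(u,\sqrt u)$ and
$$c_f(\ell)=b(f\ell)\min(1,\ell/L)/r .$$
An integer variable $N\ge0$ satisfies $\mathbb E\sqrt N\le b(\mathbb EN)$. We also use $\sum_{t\ge1}\min(1,4\cdot2^{-t/2}c)\lesssim\log(1+c)$.

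**Cost of the second stage.** Fix a word of frequency f and an interval I of length ℓ. Suppose I contains N points of this word and N′ points in all. Both numbers are independent of the variable U for this word and interval.

Moving one point within I costs at most $\min(2/r,(N'-1)_+/\lambda)$. Counting ordered pairs gives $\mathbb E[N(N'-1)]\le f\ell^2$, and $\mathbb EN'=\ell$. Using either $\sqrt N\le N$ or Cauchy–Schwarz,
$$\mathbb E\big[\sqrt N\,(N'-1)_+\big]\le\ell\,b(f\ell).$$
By (4), digit t costs at most $4\cdot2^{-t/2}c_f(\ell)$. There are $n/\ell$ intervals of length ℓ. This word therefore contributes at most a constant times
$$n\sum_\ell\frac{\log(1+c_f(\ell))}{\ell},\tag{5}$$
where ℓ runs through a geometric progression of ratio 2.

**Cost of the first stage.** A dyadic interval inside a single word interval has cost zero. Word a meets at most two of the remaining intervals of length $2^{-j}$, and covers at most $f_a$ of their length. So their number is at most $\sum_a\min(2,2^jf_a)$.

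A point that changes word causes one deletion and one insertion. By (4), each such interval contributes at most a constant times $\log(1+b(n2^{-j})/r)$.

Substitute $\ell=n2^{-j}/f$. Up to a constant, the share of a word of frequency f is at most
$$\sum_\ell\min(1,n/\ell)\log\big(1+b(f\ell)/r\big).$$
Since $n\ge L$, we have $\min(1,n/\ell)\le(n/\ell)\min(1,\ell/L)$. By concavity of the logarithm, this share is also bounded by a sum of the form (5).

**Summing the scales.** Suppose $fL\le1$. Then $c_f(\ell)/\ell$ equals

- $f\ell/(Lr)$ for $\ell\le L$;
- $f/r$ for $L\le\ell\le1/f$;
- $\sqrt{f/\ell}/r$ for $\ell\ge1/f$.

The outer ranges are geometric, so the sum is $\lesssim(f/r)\log(e/(fL))$.

Suppose $fL\ge1$. Then $c_f(\ell)/\ell$ is at most $\sqrt{f\ell}/\lambda$ for $\ell\le L$, and at most $\sqrt{f/\ell}/r$ for $\ell\ge L$. The sum is therefore $\lesssim\sqrt{f/(r\lambda)}$. Also $c_f(\ell)\le(\ell/\ell_0)^{3/2}$ with $\ell_0=\lambda^{2/3}f^{-1/3}$. Splitting at $\ell_0$ shows that the sum in (5) is $\lesssim1/\ell_0$.

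In all cases (5) is $\lesssim n\psi(f)$. Summing over the words proves the lemma. ∎

### A.3 Proof of the Lower Bounds in Theorem 1

By the triangle inequality, bounds of the form $\mathrm{TV}\le\kappa d$ need only be checked for single operations.

**Lemma 2.** *Algorithm 1 with $b=\lfloor L\rfloor$ and $W=1$ satisfies $\mathrm{TV}\le2d$ and*
$$I(X;Y)\gtrsim n\sum_{a:\,f_aL<27}\psi(f_a).$$

*Proof.* Any two inputs have $\mathrm{TV}\le1/r$. A swap matters only if it crosses a cut, so it has $\mathrm{TV}\le1/(rb)\le2/\lambda$.

Independence gives $I(X;Y)\ge\sum_iI(X_i;Y)$. When $Y\ne\bot$, the posterior of $X_i$ is the empirical distribution ν of its block. We have
$$\mathrm{KL}(\nu\|f)=\sum_a\big(\nu_a\log(\nu_a/f_a)-\nu_a+f_a\big),$$
and every summand is nonnegative.

Since $\mathbb E\nu_a=f_a$, and $\nu_a\ge1/L$ whenever it is positive, summand a has mean at least $f_a\log(1/(f_aL))$. The event $\nu_a=0$ shows that its mean is also at least $f_a(1-f_a)^L\ge f_a4^{-f_aL}$. For $f_aL<27$, the larger of these bounds is $\gtrsim r\psi(f_a)$. Finally, $\Pr(Y\ne\bot)=1/r$. ∎

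**Lemma 3.** *Algorithm 2 satisfies $\mathrm{TV}\lesssim d$. For $n\ge(4J+1)L$, it satisfies*
$$I(X;Y)\gtrsim n\sum_{a:\,f_aL\ge27}\psi(f_a).$$

*Proof.* The parameters of each treated word satisfy
$$\psi(f)/2\le\rho/\ell=\sqrt{f\ell}/\lambda\le f/r,\qquad 2\ell\le\sigma.\tag{6}$$

**Swaps and substitutions.** Couple the flags and frame starts identically. Changing a window statistic by ΔT contributes at most $\rho|\Delta T|/(16\sigma)=|\Delta T|/(16\lambda)$ to the total variation.

Moving one occurrence by one position changes the statistics of its word by at most 1 in total. So a swap has $\mathrm{TV}\le1/(8\lambda)$. A substitution changes at most two statistics, each by at most 2L, so it has $\mathrm{TV}\le1/(4r)$.

**Insertions and deletions.** Insert a word after position j. For each active word, add 1 to every frame start greater than j. This injective map increases just one gap $G_k$, where k is the last index with $s_k\le j$. It preserves probabilities unless $G_k=\ell-1$.

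That exception has probability at most $2/\ell$. Indeed, each $G_k$ is independent of $s_k$, and at most two starts lie in $(j-(4J+1)\ell,j]$. We can therefore couple the starts through this map. By (6), the total failure probability is at most $\sum_a2\rho_a/\ell_a\le2/r$.

When the coupling succeeds, all frames other than frame k read the same words as before. In frame k, the shifted occurrences lie in the 4JL positions after j. Each such position affects only its own word's statistics, by at most 1. The new word contributes at most 2L. Hence
$$\mathrm{TV}\le\frac2r+\frac{(4J+2)L}{16\lambda}\lesssim\frac1r.$$
Deletions follow by symmetry.

**Information.** The first $k_a=\lfloor n/((4J+1)\ell_a)\rfloor$ frames of word a lie inside the text. Let S record $\lfloor s_k/\ell_a\rfloor$ for these frames and all active words. Each increment is 4J or 4J+1, and Y contains the flags. Thus
$$H(S\mid Y)\le(\log2)\sum_a\rho_ak_a.\tag{7}$$

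Write $z_{a,i}=\mathbf 1[X_i=a]$, and let $\theta_{a,i}\in[0,1]$ be any functions of (Y,S). Independence of the words, the variational inequality and $e^\theta\le1+\theta+\theta^2$ give
$$I(X;Y,S)\ge\sum_{a,i}\mathbb E\big[\theta_{a,i}(z_{a,i}-f_a)-f_a\theta_{a,i}^2\big].\tag{8}$$

Condition on the flags and starts. Consider a window in one of the recorded frames, with start s and output bit B. The number $\hat s=\ell\lfloor s/\ell\rfloor$ is known from S. Each of the ℓ positions $\hat s+2\ell<i\le\hat s+3\ell$ has weight $w_i\in[\ell,2\ell]$ in T.

We have $\mathbb ET=4f\ell^2$ and $\mathrm{Var}\,T\le8\sigma^2$, so $|T-\mathbb ET|\le4\sigma$ with probability at least 1/2. Put $T'=T-w_iz_{a,i}$. On that event, both T′ and $T'+w_i$ lie in the linear range of g. Since g is nondecreasing and $f\le1/2$,
$$\mathbb E[B(z_{a,i}-f)]=f(1-f)\,\mathbb E[g(T'+w_i)-g(T')]\ge\frac{f\ell}{64\sigma}=\frac{\sqrt{f/\ell}}{64}.$$

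Set $\theta_{a,i}=B/(128\sqrt{f\ell})$ at these positions, and set all other $\theta_{a,i}$ to zero. Each such position contributes at least $(2^{-13}-2^{-14})/\ell$ to (8). Each frame therefore contributes at least $J2^{-14}=1$. Subtracting (7),
$$I(X;Y)\ge(1-\log2)\sum_a\rho_ak_a\gtrsim n\sum_a\rho_a/\ell_a .$$
Now apply (6). ∎

Choose each of the two algorithms with a sufficiently small constant probability, report the choice, and otherwise output ⊥. This kernel is linear and has $I(X;Y)\gtrsim n\Psi$. This completes Theorem 1(a).

**Lemma 4.** *Suppose K satisfies $\mathrm{TV}\le\kappa d$, and $I(X;Y)\ge Rn$ for all large n. Let $0<R'<R$. For suitable β and τ, Algorithm 3 satisfies $\mathrm{TV}\le\kappa d$ and identifies its input among $M\le e^{R'n}$ random texts with average error tending to zero.*

*Proof.* A substitution affects one segment. So does a swap, unless its gap is a break. An insertion into a nonempty text creates one additional gap next to the new word. It affects one segment unless that gap is a break. An operation of cost c therefore has $\mathrm{TV}\le(1-\tau)\kappa c+\beta$. This is at most κc when β is small relative to τ.

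For a break pattern S, put
$$\iota_S(x,y)=\log\frac{\Pr(y\mid x,S)}{\Pr(y\mid S)},$$
taking the value −∞ if the numerator vanishes. At the true pattern and input, this is a sum over segments.

The segments form a renewal process with geometric lengths. The term for a segment of length m is at most $m\log(1/\min_af_a)$, and its negative part has mean at most 1. Its mean is nonnegative, and is at least $(1-\tau)Rm$ for large m. By the law of large numbers, $\iota_S(X,Y)/n$ converges in probability to a limit of at least $(1-\tau)R-o(1)$, where the error vanishes as $\beta\to0$.

Fix $R''\in(R',R)$, and choose τ and β so that this limit exceeds R″. Decode to any sampled text x such that $\iota_S(x,Y)\ge nR''$ for some pattern S with at most 2βn breaks. The true input passes with probability tending to 1.

For each y and S, an independent text passes with probability at most $e^{-nR''}$, by Markov's inequality. There are at most $e^{nH_2(2\beta)}$ patterns, where $H_2$ is binary entropy. A union bound finishes the proof once $H_2(2\beta)<R''-R'$. ∎

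For Theorem 1(b), use the linear kernel above with probability $\kappa=(p-\frac12)/2$, and otherwise output ⊥. Apply Lemma 4. The resulting kernel is p-certifying because $p-\kappa>1/2$. Let the base classifier return the label of the decoded text. By Markov's inequality, the expected fraction of texts with error above $1-p$ tends to zero. ∎

### A.4 Proof for Theorem 3

Write $\varphi(l)=(\log l!)/l$, which is increasing in l.

**Lower bound.** Use Algorithm 1 with parameters L and W. Any edit has $\mathrm{TV}\le1/r$. A swap has $\mathrm{TV}\le1/(rL)$, and a rank step has $\mathrm{TV}\le1/(rW)$. So the kernel is linear.

The multiset output for a block of size $j\le L$ has entropy at least $j\log q-\log j!$. Given the input, it has entropy at most $j\log W$. Hence $I(X;Y)\ge nR_q$, and Lemma 4 gives the identification statement.

**Notation for the upper bound.** A *pattern* is an element of $(\Sigma\cup\{*\})^m$. Its *subcube* consists of all ways to fill its blanks ∗. For a uniform element of a nonempty set A of texts or patterns, define:

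- $\mathrm{sw}(A)$, the expected number of adjacent swaps that leave A;
- $\mathrm{up}(A)$, the expected number of nonblank positions at which adding 1 leaves A.

Put $\beta=L\log L-\log L!\ge0$ and $\gamma=\log L+\log W+1$. Since $l!/L^l$ is minimized at $l=L$, all positive integers l and w satisfy
$$\varphi(l)+\beta/l\ge\log L,\qquad\log w+W/w\ge\log W+1.\tag{9}$$

**Lemma 5.** *Let B be a nonempty set of patterns, each with exactly g nonblank entries, all distinct. Then*
$$\log|B|+\beta(\mathrm{sw}(B)+1)+W\,\mathrm{up}(B)\ge g\gamma .$$

*Proof.* Describe a uniform pattern by its values $v_1<\dots<v_g$ and the arrangement π of their indices among the blanks.

Let $W_k$ be the length of the maximal run of consecutive values through which $v_k$ can move within B. Such a run cannot cross another value. Given the run, $v_k$ is uniform on it. Therefore
$$H(v)\ge\sum_kH(v_k\mid v_{-k},\pi)\ge\sum_k\mathbb E\log W_k,\qquad\sum_k\mathbb E\frac1{W_k}=\mathrm{up}(B).$$

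Let $R_k-1$ be the number of consecutive steps that entry k can slide to the right within B. Fix v and a prefix $\pi_{<i}$. Sliding an entry $\pi_i=k$ by $0,\dots,R_k-1$ steps preserves this prefix. The resulting pattern determines both the original pattern and the number of steps. Hence
$$\Pr(\pi_i=k\mid v,\pi_{<i})\;\mathbb E[R_k\mid v,\pi_{<i},\pi_i=k]\le1 .$$
The chain rule and Jensen's inequality give $H(\pi\mid v)\ge\sum_k\mathbb E\log R_k$, since blanks contribute nonnegative terms.

Let $L_k$ be the number of positions in the full sliding run of entry k, in both directions. Given that run, $R_k$ is uniform on $\{1,\dots,L_k\}$. Thus
$$\mathbb E\log R_k=\mathbb E\varphi(L_k),\qquad\sum_k\mathbb E\frac1{L_k}=\sum_k\Pr(R_k=1)\le\mathrm{sw}(B)+1.$$
Add the two entropy bounds and apply (9). ∎

For $x\in A\subseteq\Sigma^m$, let $a_i(x)$ be the fraction of words that can replace $x_i$ without leaving A. Let $a(A)$ be the mean of $\sum_ia_i(x)$ over A. From now on m is fixed and $q\to\infty$. Constants may depend on m, L and W, but not on A.

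**Lemma 6.** *If A is nonempty and none of its texts repeats a word, then*
$$m\log q-\log|A|\le(\log q-\gamma)(m-a(A))+\beta(\mathrm{sw}(A)+1)+W\,\mathrm{up}(A)+o(1).$$

*Proof.* The inequality is immediate unless
$$\log|A|\le a(A)\log q+\gamma m.\tag{10}$$
Assuming (10), we show that A is nearly a union of subcubes.

**Step 1: dense subcubes.** Put $t=(\log q)^{-2}$ and $F(x)=\{i:a_i(x)\ge t\}$. For $G\subseteq\{1,\dots,m\}$, let $A_G$ consist of those $x\in A$ for which $G\subseteq F(x)$, but A has density below $t^{2|G|}$ in the subcube through x with free coordinates G.

Prune $A_G$ as follows. Whenever a line in a direction from G contains a positive number of remaining points smaller than $t^2q$, delete them. Such a line contains at least tq points of A, and it is used only once. So at most $mt|A|$ points are deleted.

If a point remained, induction on the dimension would give at least $(t^2q)^{|G|}$ remaining points in its subcube, contrary to the definition of $A_G$. Hence $|A_G|\le mt|A|$.

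Call x *regular* if it belongs to no $A_G$. All but an $O(t)$ fraction of A is regular. Let k be the largest value of $|F(x)|$ at a regular point. Then
$$|A|\ge t^{2m}q^k,\qquad a(A)\le k+O(t).\tag{11}$$
With (10), this gives $|A|=O(q^k)$ and $a(A)\ge k-o(1)$.

At every regular point, $\sum_ia_i(x)\le k+mt$. Consequently, all but an o(1) fraction of the points are regular, have $|F(x)|=k$, and have $a_i(x)=1-o(1)$ for every $i\in F(x)$.

**Step 2: almost full subcubes.** Let $\mathcal Q$ be the family of k-dimensional subcubes Q in which A has density $\rho_Q\ge t^{2m}$. Distinct members share at most $q^{k-1}$ points. Any N of them therefore cover at least $Nt^{2m}q^k-N^2q^{k-1}$ points of A.

Since $|A|=O(q^k)$, we get $|\mathcal Q|=O(t^{-2m})$. By (11), all pairwise overlaps together have size $o(|A|)$. Thus almost every $x\in A$ lies in exactly one member of $\mathcal Q$, whose free coordinates are F(x).

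Apply Efron–Stein to the indicator of A in each subcube. This gives
$$\sum_{Q\in\mathcal Q}(1-\rho_Q)|A\cap Q|\le\sum_{Q\in\mathcal Q}\ \sum_{x\in A\cap Q}\ \sum_{i\text{ free in }Q}(1-a_i(x))=o(|A|).$$
So subcubes of density $1-o(1)$ cover all but $o(|A|)$ points of A. Let B be the set of their patterns. Its union differs from A in $o(|A|)$ points, and
$$|A|=(1+o(1))|B|q^k.\tag{12}$$
Each pattern in B has distinct nonblank entries, because its subcube meets A.

**Step 3: comparing boundaries.** Fix a swap, or a rank step at a given position. On the patterns where it is defined, it is injective and maps subcubes bijectively onto subcubes.

Consider the image patterns outside B. There are at most $|B|$ of them. Their subcubes overlap each other, and those of B, in $O(|B|^2q^{k-1})=o(|A|)$ points. So they contain $o(|A|)$ points of A in total. Adding 1 to the word q leaves both A and B. It follows that
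$$\mathrm{sw}(A)\ge\mathrm{sw}(B)-o(1),\qquad\mathrm{up}(A)\ge\mathrm{up}(B)-o(1).$$

Apply Lemma 5 with $g=m-k$. Combining it with (11), (12) and $t\log q\to0$ proves the claim. ∎

**Completion of the upper bound.** Consider a linear kernel restricted to $\Sigma^m$, with uniform input X. After drawing Y, draw U uniformly from $[0,K_X(Y)]$.

Given (Y,U), the input is uniform on $\{x:K_x(Y)>U\}$. Given $X=x$, another text x′ lies outside this set with probability $\mathrm{TV}(K_x,K_{x'})$.

Let A be the part of this set without repeated words. Discard the event that X repeats a word. It has probability $O(1/q)$, so it contributes o(1) to the information. A uniform replacement or a rank step creates a repetition or overflows with probability $O(1/q)$. Hence
$$\mathbb E(m-a(A))\le\frac mr+O(1/q),\qquad\mathbb E\,\mathrm{sw}(A)\le\frac m\lambda+O(1/q),\qquad\mathbb E\,\mathrm{up}(A)\le\frac m{r_S}+O(1/q).$$
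Lemma 6 now gives
$$I(X;Y)\le\mathbb E\big[m\log q-\log|A|\big]+o(1)\le\frac mr\Big(\log q-\gamma+\frac\beta L+1\Big)+\beta+o(1)=mR_q+\beta+o(1).$$

Finally, divide a text of length n into windows of length m. By independence, I(X;Y) is at most $m\log q$ plus the sum, over full windows, of the information about that window given all other words. With those words fixed, the bound above applies. Therefore
$$\limsup_{n\to\infty}I_n/n\le R_q+\beta/m+o(1).$$
Let $q\to\infty$, and then $m\to\infty$. ∎
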